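\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hSig}{\widehat{\mathbf{\Sigma}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FDP}{\mathrm{FDP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Robustness for Error-based Knockoffs Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

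\begin{document}
\maketitle

\begin{abstract}
The main robustness theorem of Zhao et al.\ (2022) states that error-based
knockoffs built from an estimated Gaussian covariance control the
$k$-familywise error rate ($k$-FWER) up to the estimation error. We give a
short proof that rests on a single correlation coefficient and Sheppard's
arcsine formula. It uses no determinant, divergence or concentration
estimate. It also removes the bounded-density assumption and gives a
remainder that is free of the dimension and quadratic in the estimation
error. Tied prediction errors must be absent or broken at random, since the
theorem is false otherwise. The companion claim on the false discovery
proportion (FDP) relies on an independence assertion that we show to be
false, and we obtain that claim only in qualified forms.
\end{abstract}

\section{Introduction}
Controlled feature selection looks for the features that matter to a response
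while limiting the number of false discoveries. Knockoff methods do this by
comparing each feature with a synthetic copy \citep{BC15,CFJL18}. In the
model-X version the copies are drawn using the distribution of the features.
That distribution is usually estimated, so one needs to know how much of the
guarantee survives estimation.

\subsection{Knockoff Filter and Its Robustness}
\citet{WW21} test a feature by replacing it with its knockoff and applying a
paired test to the held-out losses. The E-Knockoff method of \citet{Zhao22}
applies a sign test to such losses and passes the $p$-values to the stepdown
procedures of \citet{LR05}. We mark the statements of \citet{Zhao22} with the
letter Z. Their main results on robustness are Theorem Z4, for the $k$-FWER,
and Theorem Z5, for the FDP, whose proof they omit. Our subject is Theorem Z4.
For a fixed number $n_2$ of held-out samples, it states that
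\begin{equation}\label{eq:Z4}
k\text{-FWER}\le\alpha+O(p^{-1/b_{n_1}})+O(a_{n_1})
\end{equation}
when the covariance is estimated within $a_{n_1}$ with probability at least
$1-p^{-1/b_{n_1}}$.

Robustness has been studied for several related procedures. \citet{RANK20}
treat Gaussian graphical models, and \citet{FGL23} obtain asymptotic
$k$-FWER control by coupling. \citet{BWBS20} bound the excess error of
conditional randomization tests by a total variation distance. The work
closest to ours is \citet{BCS20}, who control the false discovery rate (FDR)
through empirical Kullback--Leibler (KL) divergences. We borrow two ideas from
them: compare the two orderings of one feature and its knockoff, and let the
error enter as a multiplicative factor.

We know two earlier routes to \eqref{eq:Z4}. Both first prove error control
for exact knockoffs and then compare two laws of the whole data set.
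\begin{itemize}
\item \emph{Density comparison}. \citet{Zhao22} perturb an inverse covariance,
perturb a determinant by induction, deduce a uniform bound on a difference of
densities, and integrate over all held-out samples.
\item \emph{Total variation comparison}. The argument of \citet{BWBS20} can be
adapted to this setting. One then needs Pinsker's inequality, the formula for
the Gaussian KL divergence, and an estimate of its log-determinant term. The
remainder is of order $a_{n_1}\sqrt{n_2p}$.
\end{itemize}

\subsection{Main Contributions}
The procedure sees each held-out sample only through one sign per feature.
It is therefore enough to bound the bias of one sign.
\begin{itemize}
\item \emph{A direct proof}. We show that this bias is at most a correlation
coefficient, and we bound the coefficient by comparing two variances.
Markov's inequality then gives \eqref{eq:Z4} in a stronger form
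(Theorem~\ref{thm:main}). The whole proof, including the analysis of the
stepdown procedure, is in \emph{Supplementary Material C.1}.
Table~\ref{tab:compare} compares it with the two routes above.
\item \emph{Scope of the remaining claims}. We show that a rule for ties is
necessary and that the feature statistics need not be independent. As a
result, the FDR claim (Theorem Z1) is false, and the argument for the FDP
claims (Theorems Z3 and Z5) is incomplete even without ties. We do not close
this last gap. Theorem~\ref{thm:fdp} states what we can prove.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Three routes to Theorem Z4}\label{tab:compare}
\begin{tabular}{l|ccc}
\hline
 & Density & Total variation & This paper\\
\hline
Needs the exact case first & yes & yes & no\\
Needs a determinant or divergence estimate & yes & yes & no\\
Needs a bounded density and a compact domain & yes & no & no\\
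Constant depends on $p$ & yes & yes & no\\
Order of the remainder & $a_{n_1}$ & $a_{n_1}$ & $a_{n_1}^2$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
This section fixes the model, the knockoffs and the selection rules.

\subsection{Problem Statement}
We observe i.i.d.\ copies of $(\x,Y)$, where $Y$ is real and
$\x=(X_1,\dots,X_p)\sim\mathcal N(\mathbf 0,\Sig)$ with $\Sig$ positive
definite. Feature $j$ is \emph{irrelevant} if $Y$ and $X_j$ are independent
given the other features $\x_{-j}$. Let $\cS_1$ be the set of irrelevant
features, $\cS_0$ its complement, and $m=|\cS_1|$. For a selected set
$\widehat\cS$,
\[
k\text{-FWER}=\Prob\{|\widehat\cS\cap\cS_1|\ge k\},\qquad
\FDP=\frac{|\widehat\cS\cap\cS_1|}{|\widehat\cS|\vee1},\qquad
\mathrm{FDR}=\E[\FDP].
\]
The data are split into $n_1$ training samples and $n_2$ held-out samples.
The training data determine a measurable predictor $f$, a covariance estimate
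$\hSig$, and a diagonal matrix $\Del$.

\subsection{Model-X Knockoff Framework}
Put
\[
\hG=\begin{pmatrix}\hSig&\hSig-\Del\\ \hSig-\Del&\hSig\end{pmatrix}.
\]
When $\hG$ is positive definite, the Gaussian construction of \citet{CFJL18}
gives each held-out sample the knockoff
\begin{equation}\label{eq:knock}
\tx=\x(\mathbf I-\hSig^{-1}\Del)+\boldsymbol\zeta,\qquad
\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\,2\Del-\Del\hSig^{-1}\Del).
\end{equation}
Given the training data, $\boldsymbol\zeta$ is independent of $(\x,Y)$ and is
drawn afresh for each sample. Its covariance is a Schur complement of $\hG$,
so $(\x,\tx)$ is a nondegenerate centered Gaussian vector.

If $\x$ had covariance $\hSig$, then $(\x,\tx)$ would have covariance $\hG$,
and this matrix is unchanged when $X_j$ and $\tilde X_j$ are swapped. Since
$\x$ has covariance $\Sig$, the symmetry is only approximate. The knockoffs
are \emph{exact} when $\hSig=\Sig$. We write $\G$ for the covariance of
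$(\x,\tx)$ in that case.

\subsection{Stepdown Procedure}
Take ordered $p$-values $\cP_{(1)}\le\dots\le\cP_{(p)}$ and thresholds
$\alpha_1\le\dots\le\alpha_p$. The stepdown procedure selects the first $r$
features, where $r\ge0$ is the largest index such that $\cP_{(i)}\le\alpha_i$
for all $i\le r$. For $\alpha,q\in(0,1)$ and $1\le k\le p$, the thresholds of
\citet{LR05} are
\begin{align}
\alpha_i&=\frac{k\alpha}{p+k-\max(i,k)}&&\text{for the $k$-FWER},
\label{eq:thrk}\\
\alpha_i&=\frac{(\lfloor qi\rfloor+1)\alpha}{p+\lfloor qi\rfloor+1-i}
&&\text{for the FDP}.\label{eq:thrq}
\end{align}

\section{Error-based Knockoff Inference}
We define the statistics and then state the results on robustness and power.
The proofs are in \emph{Supplementary Material C}.

\subsection{Error-based Feature Importance}
Let $\mathcal R_j(\x)$ be $\x$ with $X_j$ replaced by $\tilde X_j$, and let
\[
T^j=|f(\mathcal R_j(\x))-Y|-|f(\x)-Y|.
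\]
Write $T_i^j$ for its value on the $i$-th held-out sample. Set $B_i^j=1$ if
$T_i^j>0$ and $B_i^j=0$ if $T_i^j<0$. If $T_i^j=0$, let $B_i^j$ be an
independent fair coin. With $N_j=\sum_iB_i^j$, the feature importance and the
two-sided $p$-value are
\[
W_j=\frac{N_j}{n_2}-\frac12,\qquad
\cP_j=2^{1-n_2}\sum_{i\ge\max(N_j,\,n_2-N_j)}\binom{n_2}{i}.
\]

\begin{remark}\label{rem:ties}
\citet{Zhao22} score a tie as $0$ and assert that $N_j$ is
$\mathrm{Binomial}(n_2,1/2)$ for $j\in\cS_1$ under exact knockoffs. In that
case $T^j$ is symmetric, so the assertion holds if and only if
$\Prob\{T^j=0\}=0$. Their analysis thus assumes tacitly that irrelevant
features have no ties, and Example~\ref{ex:ties} shows that Theorem Z4 fails
without this assumption. Our proof of Theorem~\ref{thm:main} uses nothing
about the $p$-values of informative features. It therefore covers their
unmodified procedure under their tacit assumption, and the coin extends the
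result to every $f$.
\end{remark}

\subsection{Robustness Analysis}
Theorem Z4 has two hypotheses. Condition Z1 bounds the conditional density of
$Y$, and we do not need it. Condition Z2 asks that, with probability at least
$1-p^{-1/b_{n_1}}$, we have $\|\hG-\G\|_2\le a_{n_1}$ and all eigenvalues of
$\G$ and $\hG$ lie in $[1/C_2,C_2]$, where $a_{n_1},b_{n_1}\to0$. Passing to
upper left blocks, it implies the following condition with
$\varepsilon=p^{-1/b_{n_1}}$.

\begin{condition}\label{cond}
With probability at least $1-\varepsilon$, the matrix $\hG$ is positive
definite, $\|\hSig-\Sig\|_2\le a_{n_1}$, and $\lambda_{\min}(\hSig)\ge1/C_2$.
\end{condition}

We call the training data \emph{good} when these three properties hold, and
we put $\delta=C_2a_{n_1}$. The key fact is that the sign of an irrelevant
feature is almost fair.

\begin{proposition}\label{prop:bias}
Conditionally on good training data, $|\E\sgn T^j|\le\delta$ for every
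$j\in\cS_1$.
\end{proposition}

Almost fair signs give almost valid $p$-values.

\begin{proposition}\label{prop:pval}
Conditionally on good training data,
$\Prob\{\cP_j\le t\}\le t\cosh(n_2\delta)$ for every $j\in\cS_1$ and $t\ge0$.
\end{proposition}

The main theorem follows.

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, for all $\alpha\in(0,1)$, $1\le k\le p$ and
$n_2\ge1$, the stepdown procedure with thresholds \eqref{eq:thrk} satisfies
\[
k\text{-}\mathrm{FWER}\le\alpha\cosh(C_2n_2a_{n_1})+\varepsilon .
\]
In particular, Condition Z2 alone gives
\[
k\text{-}\mathrm{FWER}\le\alpha+p^{-1/b_{n_1}}+(C_2n_2a_{n_1})^2,
\]
so \eqref{eq:Z4} holds with constants that depend only on $C_2$ and $n_2$.
\end{theorem}

\begin{remark}
Exact knockoffs are the case $\delta=\varepsilon=0$. The remainder is
quadratic because the test is two-sided: a small bias adds to one tail what
it removes from the other, to first order.
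\end{remark}

For the FDP we have three bounds.

\begin{theorem}\label{thm:fdp}
Under Condition~\ref{cond}, the stepdown procedure with thresholds
\eqref{eq:thrq} has the following properties.
\begin{enumerate}
\item[(a)] If, given the training data, each $\cP_j$ with $j\in\cS_1$ is
independent of $(\cP_l)_{l\in\cS_0}$, then
$\Prob\{\FDP>q\}\le\alpha\cosh(n_2\delta)+\varepsilon$.
\item[(b)] Under any dependence,
$\Prob\{\FDP>q\}\le\alpha\cosh(n_2\delta)
\sum_{i=1}^{\lfloor qp\rfloor+1}i^{-1}+\varepsilon$.
\item[(c)] Suppose that Condition Z2 holds and $\delta<1$. Let $\FDP^\circ$ be
the FDP of the same procedure with exact knockoffs. Then
\[
\Prob\{\FDP>q\}\le\Prob\{\FDP^\circ>q\}+p^{-1/b_{n_1}}
+\Big(\frac{1+\delta}{1-\delta}\Big)^{pn_2}-1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fdp}
For fixed $p$ and $n_2$, part (c) gives Theorem Z5 in every model where the
exact claim $\Prob\{\FDP^\circ>q\}\le\alpha$ of Theorem Z3 is true. This is
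the step whose proof \citet{Zhao22} omit. However, they derive Theorem Z3
from a result of \citet{LR05} that assumes the independence in part (a), and
Example~\ref{ex:dep} shows that this independence can fail. For general
dependent $p$-values, the thresholds \eqref{eq:thrq} need not control the FDP
\citep{RS06}. We do not know whether Theorems Z3 and Z5 hold for every $f$
once ties are broken at random.
\end{remark}

\subsection{Power Analysis}
Breaking ties at random does not harm consistency. Besides the stepdown
procedures, \citet{Zhao22} consider the \emph{knockoff threshold}. It selects
$\{j:W_j\ge\tau\}$, where $\tau$ is the smallest positive value among the
$|W_j|$ such that
\begin{equation}\label{eq:tau}
\frac{1+|\{j:W_j\le-\tau\}|}{|\{j:W_j\ge\tau\}|\vee1}\le q .
\end{equation}
If there is no such value, it selects nothing.

\begin{theorem}\label{thm:power}
Fix $p$ and the training data. Suppose that $\Prob\{T^j>0\}>\Prob\{T^j<0\}$
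for all $j\in\cS_0$. Then both stepdown procedures select all of $\cS_0$ with
probability tending to one as $n_2\to\infty$. So does the knockoff threshold,
if the knockoffs are exact and $|\cS_0|\ge1/q$.
\end{theorem}

\begin{remark}
This is Theorem Z6 with a size restriction added for the knockoff threshold.
Some restriction is needed, because \eqref{eq:tau} cannot hold when $p<1/q$.
\end{remark}

\section{Counterexample Analysis}
Two examples explain the qualifications above. In both, $p\ge2$ and
$\Sig=\hSig=\Del=\mathbf I$, so $\tx$ is an exact knockoff independent of
$\x$. The response lies in $[0,1]$ and has a bounded conditional density.
Hence Conditions Z1 and Z2 hold, for any positive sequences
$a_{n_1},b_{n_1}\to0$.

\begin{example}[Ties]\label{ex:ties}
Let $Y$ be independent of $\x$, and let $f$ be constant, as it is when a Lasso
fit has no nonzero coefficient. Then every $T_i^j$ vanishes. If ties are
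scored as $0$, every $p$-value equals $2^{1-n_2}$. Once
$2^{1-n_2}\le\alpha/p$, both stepdown procedures select all $p$ features, and
all of them are irrelevant. So Theorems Z2--Z5 fail if ties are allowed and
scored as $0$.
\end{example}

\begin{example}[Dependence]\label{ex:dep}
Let $n_2=2$ and $f(\x)=1+\operatorname{frac}\big(\sum_l\Phi(X_l)\big)$, where
$\Phi$ is the standard normal distribution function and $\operatorname{frac}$
is the fractional part. There are no ties, and any two distinct features have
$p$-values with correlation $1/9$. This contradicts the independence asserted
in Proposition Z2. Moreover, if $Y$ is independent of $\x$ and $q=0.2$, the
FDR of the knockoff threshold exceeds $0.25$ for large $p$. This contradicts
Theorem Z1. The calculations are in \emph{Supplementary Material B}.
\end{example}

\citet{HRT22} and \citet{RTN26} already observed that statistics based on
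replacing one feature are not valid knockoff statistics, and \citet{Zhang26}
studies the knockoff threshold under dependent signs. Example~\ref{ex:dep}
gives an explicit failure for the present procedure.

\section{Conclusion}
Robust $k$-FWER control for error-based knockoffs follows from a bound on the
bias of one sign. This shortens the proof, weakens the hypotheses and
improves the remainder. It remains open whether the thresholds
\eqref{eq:thrq} control the FDP for these sign tests without an independence
assumption or a harmonic factor.

\section{Supplementary Material A}
Table~\ref{tab:notation} collects the notation used in the proofs. Throughout,
$\sgn0=0$.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$\cS_0,\ \cS_1,\ m$ & informative features, irrelevant features, and $|\cS_1|$\\
$\hG$ & the covariance that $(\x,\tx)$ would have if $\x$ had covariance $\hSig$\\
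$\boldsymbol\zeta$ & the independent noise in the knockoff \eqref{eq:knock}\\
$T^j,\ B_i^j,\ \cP_j$ & error difference, its sign as a bit, and the $p$-value\\
$\delta,\ \varepsilon$ & $C_2a_{n_1}$, and the bound on the probability that the
training data are not good\\
\hline
\end{tabular}
\end{table}

\section{Supplementary Material B}
\subsection{B.1 Dependence in Example~\ref{ex:dep}}
Put $V_0=f(\x)-1$ and $V_j=f(\mathcal R_j(\x))-1$. Since $f\ge1\ge Y$, we have
$T^j=V_j-V_0$. The variable $V_0$ is uniform on $[0,1]$. Given $\x$, the
variables $V_1,\dots,V_p$ are independent and uniform, because $V_j$ is a
shift of $\Phi(\tilde X_j)$ modulo one. So $V_0,\dots,V_p$ are i.i.d.\
uniform, and ties have probability zero. Each sign is fair, and for $j\ne l$,
\[
\E[\sgn T^j\sgn T^l]=\E(1-2V_0)^2=1/3 .
\]
For $n_2=2$ we have $\cP_j=1-\frac12\sgn(T_1^j)\sgn(T_2^j)$. Hence $\cP_j$ and
$\cP_l$ have correlation $1/9$.

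This holds for every response in $[0,1]$. For instance, let $Y$ be uniform on
$[0,\frac12]$ or on $[\frac12,1]$ according to the sign of $X_1$. Then
$\cS_0=\{1\}$, and the hypothesis of Theorem~\ref{thm:fdp}(a) fails.

\subsection{B.2 The FDR in Example~\ref{ex:dep}}
Let $Y$ be independent of $\x$. Then the FDR is the probability that
\eqref{eq:tau} holds at $\tau=1/2$. Condition on the values $u,v$ of $V_0$ in
the two held-out samples. The $W_j$ are then i.i.d., equal to $1/2$ with
probability $(1-u)(1-v)$ and to $-1/2$ with probability $uv$. By the law of
large numbers and bounded convergence, as $p\to\infty$ the FDR tends to the
area of $\{(u,v)\in[0,1]^2:uv<q(1-u)(1-v)\}$. This area is
\[
\int_0^1\frac{q(1-u)}{u+q(1-u)}\,du=\frac{q\,(\log(1/q)-1+q)}{(1-q)^2},
\]
which equals $0.2529\ldots$ at $q=0.2$.

\section{Supplementary Material C}
\subsection{C.1 Proof of the Main Theorem}
We use one classical identity \citep{Shep99}. If $Z_1,Z_2$ are nonzero,
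centered and jointly Gaussian with correlation $\rho$, then
\begin{equation}\label{eq:shep}
\E\sgn(Z_1Z_2)=\tfrac2\pi\arcsin\rho .
\end{equation}
Indeed, up to scale they are the projections of a standard planar Gaussian on
two directions at angle $\arccos\rho$, so their signs differ with probability
$\arccos(\rho)/\pi$. The sum and difference coordinates used below are
familiar from fixed-design knockoffs \citep{BC15,LF21}.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
We may assume $\delta<1$. Put
\[
D=X_j-\tilde X_j,\qquad U=(\x_{-j},\,X_j+\tilde X_j),\qquad L=\E[D\mid U].
\]
Swapping $X_j$ and $\tilde X_j$ fixes $U$ and negates both $D$ and $T^j$.
Since $(D,U)$ is a nondegenerate centered Gaussian vector, $L$ is linear in
$U$, and the law of $D$ given $U$ is $\mathcal N(L,\sigma^2)$ with $\sigma>0$.

\emph{The bias is at most a correlation.} Feature $j$ is irrelevant and
$\boldsymbol\zeta$ is independent of $(\x,Y)$, so $Y$ is independent of
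$(X_j,\tilde X_j)$ given $\x_{-j}$. Hence $\mathcal N(L,\sigma^2)$ is also the
law of $D$ given $(U,Y)$. Let $\varphi$ be its density. For fixed $(U,Y)$,
$\sgn T^j$ is an odd function of $D$, and $\varphi(z)-\varphi(-z)$ has the sign
of $L$ for every $z>0$. Therefore
\[
\big|\E[\sgn T^j\mid U,Y]\big|\le\int_0^\infty|\varphi(z)-\varphi(-z)|\,dz
=\E[\sgn(DL)\mid U,Y].
\]
If $L\equiv0$ we are done. Otherwise $D$ and $L$ have correlation
$\rho\in(0,1)$, and \eqref{eq:shep} gives
$|\E\sgn T^j|\le\frac2\pi\arcsin\rho\le\rho$.

\emph{The correlation is at most $\delta$.} For a linear form $\Lambda$ in
$(\x,\tx)$, let $\hat v(\Lambda)$ be its variance under
$\mathcal N(\mathbf0,\hG)$. By \eqref{eq:knock} we can write
$\Lambda=\x u+\boldsymbol\zeta w$ with column vectors $u,w$. The term
$\boldsymbol\zeta w$ contributes equally to $\Var\Lambda$ and to
$\hat v(\Lambda)$, so
\begin{equation}\label{eq:var}
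|\Var\Lambda-\hat v(\Lambda)|=|u^T(\Sig-\hSig)u|
\le\delta\,u^T\hSig u\le\delta\,\hat v(\Lambda).
\end{equation}
Let $D_0$ and $L_0$ be $D$ and $L$ scaled to variance one. The swap carries
$L_0+D_0$ to $L_0-D_0$ and preserves $\hG$, so these two forms have the same
$\hat v$. By \eqref{eq:var},
\[
\frac{1+\rho}{1-\rho}=\frac{\Var(L_0+D_0)}{\Var(L_0-D_0)}
\le\frac{1+\delta}{1-\delta},
\]
which means $\rho\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pval}]
Let $\beta=\E\sgn T^j$. The bits $B_1^j,\dots,B_{n_2}^j$ are i.i.d., equal to
$1$ with probability $\theta=(1+\beta)/2$ and to $0$ with probability
$\bar\theta=(1-\beta)/2$. A string with $i$ ones and its complement have total
probability
\[
\theta^i\bar\theta^{\,n_2-i}+\theta^{n_2-i}\bar\theta^{\,i}
\le\theta^{n_2}+\bar\theta^{\,n_2}\le2^{1-n_2}\cosh(n_2\delta).
\]
The first inequality is
$(\theta^i-\bar\theta^{\,i})(\theta^{n_2-i}-\bar\theta^{\,n_2-i})\ge0$. The
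second uses $1\pm\beta\le e^{\pm\beta}$ and $|\beta|\le\delta$. For fair bits
the same pair has probability $2^{1-n_2}$. The event $\{\cP_j\le t\}$ is a
disjoint union of such pairs, and for fair bits it has probability at most $t$
by the definition of $\cP_j$. Summing over the pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the counting argument of \citet{LR05}. Condition on good training
data. We may assume $m\ge k$. Suppose that at least $k$ irrelevant features
are selected, and that the $k$-th of them has position $i$ in the ordering.
Then $k\le i\le p-m+k$, so $\alpha_i\le k\alpha/m$. Thus at least $k$
irrelevant features have $\cP_j\le k\alpha/m$. By Markov's inequality and
Proposition~\ref{prop:pval}, this has probability at most
\[
\frac1k\sum_{j\in\cS_1}\Prob\Big\{\cP_j\le\frac{k\alpha}m\Big\}
\le\alpha\cosh(n_2\delta).
\]
Training data that are not good add at most $\varepsilon$, which proves the
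first bound. The second is trivial if $n_2\delta>1$. Otherwise it follows from
$\cosh z\le1+z^2$ on $[0,1]$.
\end{proof}

\subsection{C.2 Proofs for the FDP and the Power}
Nothing in this part is needed for Theorem~\ref{thm:main}. Parts (a) and (b)
below follow \citet{LR05}, and the harmonic factor goes back to
\citet{Hommel83}.

\begin{proof}[Proof of Theorem~\ref{thm:fdp}]
Condition on good training data, at a cost of $\varepsilon$, and assume
$m\ge1$. Let $F_0(t)$ and $F_1(t)$ count the $p$-values at most $t$ in $\cS_0$
and in $\cS_1$. Let $i_*$ be the least $i\in\{1,\dots,p\}$ with
$i-F_0(\alpha_i)>qi$, and put $\ell=\lfloor qi_*\rfloor+1$. If there is no
such $i$, put $\ell=1$. Thus $\ell$ depends only on the informative
$p$-values.

Suppose that $r$ features are selected and $\FDP>q$. The selected features are
exactly those with $\cP_j\le\alpha_r$. So $r-F_0(\alpha_r)>qr$, and
$i_*\le r$. Hence $\cP_{(i_*)}\le\alpha_{i_*}$, which gives
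$F_1(\alpha_{i_*})\ge i_*-F_0(\alpha_{i_*})\ge\ell$. By the minimality of
$i_*$, or trivially if $i_*=1$,
\[
(i_*-1)-(p-m)\le\lfloor q(i_*-1)\rfloor\le\ell-1 .
\]
So $p+\ell-i_*\ge m$ and $\alpha_{i_*}\le\ell\alpha/m$. We have shown that
\begin{equation}\label{eq:fdp}
\mathbf 1\{\FDP>q\}\le F_1(\ell\alpha/m)/\ell .
\end{equation}

(a) Each irrelevant $p$-value is independent of $\ell$. Take expectations in
\eqref{eq:fdp} given $\ell$, and apply Proposition~\ref{prop:pval}.

(b) Put $h=\lfloor qp\rfloor+1$, so that $\ell\le h$. Since $F_1$ is
nondecreasing and $\frac1\ell=\frac1h+\sum_{i=\ell}^{h-1}\frac1{i(i+1)}$, the
right side of \eqref{eq:fdp} is at most
\[
\frac{F_1(h\alpha/m)}h+\sum_{i=1}^{h-1}\frac{F_1(i\alpha/m)}{i(i+1)} .
\]
By Proposition~\ref{prop:pval}, its expectation is at most
$\alpha\cosh(n_2\delta)\sum_{i=1}^hi^{-1}$.

(c) Here we condition on training data satisfying the bounds in Condition Z2.
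Let $\mathbf M$ be either the actual covariance of $(\x,\tx)$ or the exact
covariance $\G$. By \eqref{eq:var} in the first case and by Condition Z2 in
the second,
\[
(1-\delta)\hG\preceq\mathbf M\preceq(1+\delta)\hG .
\]
Compare the densities of $\mathcal N(\mathbf0,\mathbf M)$ and
$\mathcal N(\mathbf0,(1+\delta)\hG)$ on $\mathbb R^{2p}$. The first has the
smaller exponential factor, and its normalizing factor is at most
$\big(\frac{1+\delta}{1-\delta}\big)^p$ times that of the second.

Now attach the response, with its conditional law given $\x$, and the
tie-breaking coins, and take $n_2$ independent copies. The actual law $P$ and
the exact law $P^\circ$ of the held-out data are then both at most $KQ$, for
one probability measure $Q$ and
$K=\big(\frac{1+\delta}{1-\delta}\big)^{pn_2}$. For every event $\Gamma$ we
get $P(\Gamma)+P^\circ(\Gamma^c)\le K$, that is,
$P(\Gamma)\le P^\circ(\Gamma)+K-1$. Take $\Gamma=\{\FDP>q\}$ and average over
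the training data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By the law of large numbers, $W_j\to\frac12\E\sgn T^j$ in probability, and the
limit is positive for $j\in\cS_0$. Chebyshev's inequality gives
$\cP_j\le1/(4n_2W_j^2)$, so $\cP_j\to0$ in probability for these $j$. A
stepdown procedure selects every feature with $\cP_j\le\alpha_1$, which proves
the first claim.

With exact knockoffs, Proposition~\ref{prop:bias} with $\delta=0$ shows that
$W_j\to0$ for $j\in\cS_1$. So, with probability tending to one,
$\tau_0=\min_{j\in\cS_0}W_j$ is positive and exceeds $|W_j|$ for all
$j\in\cS_1$. The ratio in \eqref{eq:tau} at $\tau_0$ is then
$1/|\cS_0|\le q$. Hence $\tau\le\tau_0$, and all of $\cS_0$ is selected.
\end{proof}

\end{document}
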